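\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\Sph}{\mathbb S}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\sm}{\smallsetminus}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
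\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Transversal Convex Sets,\\
Coincidences of Maximally Monotone Operators,\\
and Signed Combinations of Firmly Nonexpansive Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In Euclidean space, the range of a positive combination of firmly
nonexpansive mappings is nearly equal to the same combination of their
ranges. We find what replaces this theorem when the weights have both
signs. Our main result characterizes the pairs of closed convex sets
$C,D$ for which any two maximally monotone operators with domains (or
ranges) nearly equal to $C$ and $D$ have intersecting graphs: the pair
must be transversal, and a certain set difference must have Euler
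characteristic different from $1$. For subdifferentials,
noncontractibility replaces the condition on the Euler characteristic,
provided that $\dim(C\cap D)\neq5$. In dimension five this criterion is
sufficient but not necessary. We then determine exactly which vectors
lie in the range of every signed combination whose positive and negative
parts have given closed ranges. If the individual closed ranges are
prescribed, and are compact with nonempty interior, the answer is the
same outside an explicit null set. For proximal mappings and rational
polytopes the question is undecidable in every dimension $n\geq12$.
\end{abstract}

\section{Overview}

In all that follows,
\begin{equation}
\text{$X$ denotes a Euclidean space of dimension $n\geq1$,}
\end{equation}
and $I$ is a finite nonempty index set. Two subsets $U,V$ of $X$ are
\emph{nearly equal}, written $U\approx V$, if they have the same closure
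and the same relative interior. Building on Br\'ezis and Haraux
\cite{BH}, Bauschke, Moffat and Wang \cite{BMW} proved that
\begin{equation}\label{e:BMW}
\ran\sum_{i\in I}\lambda_iT_i\approx\sum_{i\in I}\lambda_i\ran T_i
\end{equation}
for firmly nonexpansive mappings $T_i\colon X\to X$ and positive weights
$\lambda_i$. Thus the ranges alone tell whether
$\sum_i\lambda_iT_ix=y$ is solvable, except on a relative boundary. The
later range theorems that we know, such as those of \cite{BM,Bui}, also
concern operations that preserve monotonicity or nonexpansiveness. A
single negative weight destroys \eqref{e:BMW}, as $T-T=0$ shows.
Differences are nevertheless what one meets in extrapolation and in the
critical point condition $\partial f(x)\cap\partial g(x)\neq\varnothing$
of difference-of-convex optimization. We ask what the ranges still force.

The answer is topological. Suppose, for simplicity, that $C$ and $D$ are
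closed convex sets with a common interior point. Theorem~\ref{t:main}
says that all maximally monotone $A,B$ with $\ran A\approx C$ and
$\ran B\approx D$ satisfy $0\in\ran(A-B)$ if and only if
\begin{equation}\label{e:intro}
C\cap D\text{ is bounded},\qquad
N_C(x)\cap N_D(x)=\{0\}\text{ on }C\cap D,\qquad
\chi(D\sm C)\neq1.
\end{equation}
The theorem itself covers every pair of nonempty closed convex sets. For
subdifferentials and $n\neq5$, the last condition in \eqref{e:intro}
becomes the requirement that $D\sm C$ or $C\sm D$ is not contractible
(Theorem~\ref{t:sub}). Dimension five is a real exception
(Theorem~\ref{t:five}).

Section~\ref{s:sets} develops the geometry, and Section~\ref{s:mon}
proves these coincidence theorems. Section~\ref{s:firm} contains the
signed versions of \eqref{e:BMW}, together with examples and an
undecidability result. Earlier work on the tools is discussed where they
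are used.

Convex-analytic notation follows \cite{BC,Rock}. In particular,
$\sigma_C$, $\gamma_C$, $\iota_C$, $N_C$, $P_C$ and $C^\circ$ are the
support function, gauge, indicator function, normal cone, projector and
polar of $C$, and $\Gamma_0(X)$ is the class of proper lower
semicontinuous convex functions. We write $\BB_r$ for the closed ball of
radius $r$ about $0$, $\Sph$ for the unit sphere, $\simeq$ for homotopy
equivalence, and $\chi$ for the Euler characteristic of singular
homology. The empty set has $\chi=0$ and is not contractible. Smooth
means $C^\infty$.

\section{Nontangency and Transversality}\label{s:sets}

We begin with compact sets. Recall that $\partial\sigma_K(u)$ is the face
of $K$ with outer normal $u$.

\begin{definition}[nontangency]
Nonempty compact convex subsets $K,M$ of $X$ are \emph{nontangent} if
$\partial\sigma_K(u)\cap\partial\sigma_M(u)=\varnothing$ for every
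$u\neq0$.
\end{definition}

\begin{lemma}\label{l:field}
Let $K,M$ be nontangent. There is a smooth field
$\xi\colon X\sm\{0\}\to X$, positively homogeneous of degree $0$, such
that
\begin{equation}\label{e:field}
\scal{\xi(x)}{v-w}>2
\end{equation}
whenever $x\neq0$, $v\in\partial\sigma_K(x)$ and
$w\in\partial\sigma_M(x)$. If $T,S\colon X\to X$ are monotone with
$\overline{\ran T}=K$ and $\overline{\ran S}=M$, then, for all large
$\|x\|$, \eqref{e:field} holds for every
$v\in\{Tx\}\cup\partial\sigma_K(x)$ and
$w\in\{Sx\}\cup\partial\sigma_M(x)$.
\end{lemma}

\begin{proof}
For $u\in\Sph$, the compact convex set
$\partial\sigma_K(u)-\partial\sigma_M(u)$ misses $0$, so some linear form
exceeds $2$ on it. By upper semicontinuity, the same form works near $u$.
A partition of unity on $\Sph$ yields $\xi$.

Suppose that $\|x_j\|\to\infty$, $x_j/\|x_j\|\to u$ and $Tx_j\to v$.
Dividing $\scal{x_j-z}{Tx_j-Tz}\geq0$ by $\|x_j\|$ gives
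$\scal u{v-Tz}\geq0$ for every $z$. Hence $v\in\partial\sigma_K(u)$.
Limits of points of $\partial\sigma_K(x_j)$ also lie in
$\partial\sigma_K(u)$, and the same applies to $S$ and $M$. A sequence
violating the second assertion would therefore contradict the first.
\end{proof}

Through Theorem~\ref{t:zeros}, we fix nontangent sets $K,M$, such a field
$\xi$, and $h=\sigma_K-\sigma_M$. A locally Lipschitz function
$F\colon X\to\RR$ is \emph{adapted} if $\scal{\xi}{\nabla F}\geq1$ almost
everywhere outside some ball. Outside that ball, $F$ increases at rate at
least $1$ along every trajectory of $\xi$, by Fubini's theorem in flow
boxes and continuity. The function $h$ is adapted.

\begin{lemma}[sublevel sets]\label{l:level}
If $F$ is adapted, then $\{F<-a\}\simeq M\sm K$ and
$\{F>a\}\simeq K\sm M$ for all large $a$.
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first equivalence. Choose $R>0$ so
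that the inequality defining adaptedness holds outside $\BB_R$. Let
$\beta\colon X\to[0,1]$ be smooth, equal to $0$ on $\BB_R$ and to $1$
outside $\BB_{R+1}$. Let $(\phi_t)$ be the flow of the bounded field
$-\beta\xi$, and let $E$ be the set of $x$ such that
$\|\phi_tx\|\to\infty$ as $t\to+\infty$.

Take $a>\max_{\BB_{R+1}}|F|$ and set $O=\{F<-a\}$. Along the flow, $F$
never increases, and it decreases at rate at least $1$ outside
$\BB_{R+1}$. Hence the open sets $\phi_{-t}O$ increase with $t\geq0$, and
their union is $E$. The inclusion $O\subseteq\phi_{-t}O$ is homotopic,
through the flow, to a homeomorphism. By compactness, $O\subseteq E$ is a
weak homotopy equivalence, and Whitehead's theorem gives $O\simeq E$. The
same argument applies to $h$, with the same $E$. As $h$ is positively
homogeneous, we obtain $O\simeq\{h<0\}$.

Now consider the relatively open subset
\begin{equation}
\menge{(u,x)\in X\times M}{\scal ux>\sigma_K(u)}
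\end{equation}
of $X\times M$. It projects onto $\{h<0\}$ and onto $M\sm K$, in both
cases with convex fibres. Each projection has a continuous section,
obtained from locally constant ones by a partition of unity. The
straight-line homotopy in the fibres shows that both projections are
homotopy equivalences.
\end{proof}

A positively homogeneous function $k\colon X\to\RR$ is \emph{regular} if
it is smooth and has no critical point on $X\sm\{0\}$. Equivalently,
$k|_\Sph$ is smooth and has $0$ as a regular value. The sets
\begin{equation}
\Sph_\pm(k)=\menge{u\in\Sph}{\pm k(u)\geq0}
\end{equation}
are then compact smooth manifolds with a common, possibly empty,
boundary. We also fix a smooth $\zeta\colon X\to[0,1]$ equal to $1$ on
$\BB_1$ and to $0$ outside $\BB_2$, and we put $\zeta_R=\zeta(\cdot/R)$.

\begin{lemma}[smoothing and gluing]\label{l:glue}
\leavevmode
\begin{enumerate}
\item For every $\eta>0$ there is an adapted regular function $k$ with
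$|k-h|\leq\eta\|\cdot\|$. It satisfies $\Sph_-(k)\simeq M\sm K$ and
$\Sph_+(k)\simeq K\sm M$.
\item There is $\eta_0>0$ with the following property. If $F_0,F_1$ are
adapted, are of class $C^1$ outside a ball, and satisfy
$\limsup_{\|x\|\to\infty}|F_0(x)-F_1(x)|/\|x\|\leq\eta_0$, then, for
large $R$, the function $\zeta_RF_0+(1-\zeta_R)F_1$ has no critical point
$x$ with $\|x\|\geq R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Set $k(x)=\int h(Qx)\rho(Q)\,dQ$, where $\rho$ is a smooth
probability density on the linear operators on $X$, supported close to
$\Id$. For $x\neq0$ the map $Q\mapsto Qx$ is a submersion. Hence $k$ is
smooth off $0$, and
\[
\scal{\xi(x)}{\nabla k(x)}
=\int\scal{Q\xi(x)}{\nabla h(Qx)}\rho(Q)\,dQ.
\]
The function $h$ is Lipschitz, and $Q\xi(x)-\xi(Qx)\to0$ uniformly as
$Q\to\Id$. So \eqref{e:field} gives the first assertion once the support
of $\rho$ is small. The second follows from Lemma~\ref{l:level} and
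homogeneity.

(ii): Put $c=\sup\|\xi\|\cdot\sup\|\nabla\zeta\|$ and $\eta_0=1/(8c)$.
For large $R$ we have $|F_0-F_1|\leq4\eta_0R$ where $R\leq\|x\|\leq2R$.
For $\|x\|\geq R$, the derivative of the glued function along $\xi$ is
therefore at least $1-4\eta_0c=1/2$.
\end{proof}

\begin{proposition}[degree]\label{p:degree}
The sets $M\sm K$ and $K\sm M$ have the homotopy types of finite
complexes, and the Brouwer degree of $\xi$ on $\Sph$ satisfies
\begin{equation}\label{e:degree}
\deg\xi=1-\chi(M\sm K)=(-1)^n\big(1-\chi(K\sm M)\big).
\end{equation}
\end{proposition}

\begin{proof}
Take $k$ from Lemma~\ref{l:glue}(i), which gives the first claim. Smooth
$2k$ near $0$ and add a small generic linear form. The result is an
adapted Morse function $F$. Its gradient is bounded away from $0$ outside
a ball, so $F$ has finitely many critical points and satisfies the
Palais--Smale condition. By Morse theory \cite{Palais}, for large $a$ the
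space $X$ arises, up to homotopy, from $\{F\leq-a\}\simeq M\sm K$ by
attaching one $j$-cell for each critical point of index $j$. Thus
$1=\chi(M\sm K)+\deg\nabla F$. On a large sphere
$\scal\xi{\nabla F}>0$, whence $\deg\nabla F=\deg\xi$. Exchanging $K$ and
$M$ replaces $\xi$ by $-\xi$ and gives the second equality.
\end{proof}

\begin{remark}
The ideas used so far have well-known antecedents. See \cite{Arnold} for
the relation between the degree of a gradient and the Euler
characteristic, and \cite{BL} for low sublevel sets as invariants at
infinity. The last step of Lemma~\ref{l:level} is a homotopical form of
Toland's duality \cite{Toland}. Winding numbers and Euler calculus for
formal differences of convex bodies appear in \cite{Khov,PK}, and the
cohomology of set differences of polytopes appears in \cite{ABKW}.
\end{remark}

A regular function is \emph{fillable} if it agrees, outside a compact
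set, with a smooth function on $X$ that has no critical point. We decide
fillability by the standard method of differential topology; compare
\cite{Barannikov,Reineck} for related problems on removing critical
points.

\begin{fact}[relative $h$-cobordism theorem]\label{f:Smale}
{\rm(See \cite{Smale} and \cite[Chapter~5]{Wall}.)}
Let $Z$ be a compact smooth cobordism of dimension at least $6$ between
manifolds with boundary $Z_-$ and $Z_+$, whose side is identified with
$\partial Z_-\times[-a,a]$. If $Z$, $Z_-$ and $Z_+$ are contractible,
then this identification extends to a diffeomorphism
$Z\to Z_-\times[-a,a]$ taking $Z_\pm$ to $Z_-\times\{\pm a\}$.
\end{fact}

\begin{lemma}[filling]\label{l:fill}
Let $k$ be regular, and write $\Sph_\pm=\Sph_\pm(k)$.
\begin{enumerate}
\item If $\Sph_-$ and $\Sph_+$ are contractible and $n\neq5$, then $k$ is
fillable.
\item If $k$ is fillable, then some diffeomorphism $\Sph_-\to\Sph_+$ is
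the identity on $\Sigma=\Sph_-\cap\Sph_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $a>0$ such that $k|_\Sph$ has no critical value in $[-2a,2a]$.
Identify $\Sph\cap\{|k|\leq2a\}$ with $\Sigma\times[-2a,2a]$ so that
$z=(z,0)$ on $\Sigma$ and $k$ is the second coordinate. Set
\[
Z=\BB_1\cap\{|k|\leq a\},\qquad Z_\pm=\BB_1\cap\{k=\pm a\}.
\]
Then $Z$ is a cobordism between $Z_-$ and $Z_+$ with side
$\Sigma\times[-a,a]$. It is a star-shaped neighbourhood of $0$, hence
contractible. Radial projection, followed by stretching the collar, gives
diffeomorphisms $Z_\pm\to\Sph_\pm$ that send $(z,\pm a)$ to $z$.

(i), case $n\geq6$: Fact~\ref{f:Smale} provides a smooth
$F\colon Z\to[-a,a]$ without critical points such that $F=k$ on $\bd Z$.
No convex combination of $\nabla F$ and $\nabla k$ vanishes on $\bd Z$.
Indeed, on $Z_\pm$ they are nonzero normals pointing the same way, and on
the side both functions have derivative $1$ along the interval factor.
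These convex combinations are therefore bounded away from $0$ near
$\bd Z$. Let $d$ be the distance to $\bd Z$, so that $|F-k|\leq cd$ on
$Z$ for some constant $c$. Given $\varepsilon>0$, mollifying a slowly
varying function of $\log d$ gives a smooth $\beta\colon Z\to[0,1]$ with
compact support in $\inte Z$, such that $d\|\nabla\beta\|\leq\varepsilon$
and $\beta=1$ where $d\geq\varepsilon$. The gradient of
$\beta F+(1-\beta)k$ differs by at most $c\varepsilon$ from a convex
combination of $\nabla F$ and $\nabla k$. For small $\varepsilon$, this
function, extended by $k$ outside $Z$, is smooth and has no critical
point.

(i), case $n\leq4$: The manifold $\Sph_+$ is a smooth disc. This is
elementary for $n\leq3$. For $n=4$, its boundary is a homology
$2$-sphere, hence a $2$-sphere, and Alexander's Schoenflies theorem
applies. By the disc theorem \cite[Chapter~8]{Hirsch}, an isotopy of
$\Sph$ carries a hemisphere onto $\Sph_+$; for $n=1$ no isotopy is
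needed. Composing $k|_\Sph$ with this isotopy deforms it to a function
with the same signs as a nonzero linear form $\ell$. Linear interpolation
from there to $\ell$ keeps $0$ a regular value. So there is a smooth
family $(k_t)_{t\in[0,1]}$ of regular functions with $k_0=\ell$ and
$k_1=k$. Let $\beta\colon\RR\to[0,1]$ be smooth, with $\beta(s)=0$ for
$s\leq0$ and $\beta(s)=1$ for $s\geq1$. Set $F(x)=k_{t(x)}(x)$, where
$t(x)=\beta(\varepsilon\log\|x\|)$. Then $F=\ell$ near $0$, $F=k$ outside
a ball, and $\nabla F(x)=(\nabla k_t)(x)|_{t=t(x)}+O(\varepsilon)$
uniformly. For small $\varepsilon$, $F$ has no critical point.

(ii): Let $F$ fill $k$. Replacing $F$ by $\tau F(\cdot/\tau)$ with small
$\tau>0$, we may assume that $F=k$ outside a ball contained in $\inte Z$,
and that $|F|<a$ on this ball. By a partition of unity, there is a smooth
field on $Z$ along which $F$ has derivative $1$ and which equals the
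coordinate field of $[-a,a]$ on the side. Its time-$2a$ map is a
diffeomorphism $Z_-\to Z_+$ sending $(z,-a)$ to $(z,a)$.
\end{proof}

\begin{theorem}[forced and removable zeros]\label{t:zeros}
Let $K,M$ be nontangent, and let $T,S\colon X\to X$ be Lipschitz and
monotone, with $\overline{\ran T}=K$ and $\overline{\ran S}=M$.
\begin{enumerate}
\item If $\chi(M\sm K)\neq1$, then $T-S$ has a zero.
\item If $\chi(M\sm K)=1$, then $T-S+\Phi$ has no zero for some Lipschitz
$\Phi\colon X\to X$ with compact support.
\item If $T,S$ are gradients, and $M\sm K$ or $K\sm M$ is not
contractible, then $T-S$ has a zero.
\item If $T,S$ are gradients, $M\sm K$ and $K\sm M$ are contractible, and
$n\neq5$, then $\Phi$ in {\rm(ii)} can be chosen to be a gradient.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:field}, $\scal\xi{T-S}>2$ outside a ball. So $\|T-S\|$ is
bounded away from $0$ there, and $T-S$ has degree $1-\chi(M\sm K)$ on
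large spheres. This proves (i). If the degree is $0$, Hopf's extension
theorem \cite[Chapter~5]{Hirsch} gives a continuous $\Phi$ with compact
support such that $T-S+\Phi$ has no zero. Mollifying $\Phi$ proves (ii).

Now let $T=\nabla f$, $S=\nabla g$ and $F=f-g$. Then $F$ is adapted. The
recession functions of the convex functions $f$ and $g$ are $\sigma_K$
and $\sigma_M$ \cite[Theorem~13.3]{Rock}, so
\begin{equation}\label{e:rec}
F(x)=h(x)+o(\|x\|)\quad\text{as }\|x\|\to\infty.
\end{equation}

(iii): If $\nabla F$ has no zero, then $\nabla F/\|\nabla F\|^2$ is
bounded and locally Lipschitz. Its flow gives a homeomorphism
$F^{-1}(0)\times\RR\to X$ under which $F$ is the second coordinate. Hence
$\{F<-a\}$ and $\{F>a\}$ are homeomorphic to $X$. By
Lemma~\ref{l:level}, both set differences are contractible.

(iv): Take $k$ from Lemma~\ref{l:glue}(i) with $\eta=\eta_0$. By
Lemma~\ref{l:fill}(i), some $F_0$ fills $k$. By \eqref{e:rec} and
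Lemma~\ref{l:glue}(ii), $F+\zeta_R(F_0-F)$ has no critical point when $R$
is large. Set $\Phi=\nabla\big(\zeta_R(F_0-F)\big)$.
\end{proof}

We turn to closed convex sets that may be unbounded or have empty
interior.

\begin{definition}[transversality]
Nonempty closed convex subsets $C,D$ of $X$ are \emph{transversal} if
$\ri C\cap\ri D\neq\varnothing$ and
\begin{equation}
C\cap D\ \text{ is a compact subset of }\
\ri\conv\big((C\cap\aff D)\cup(D\cap\aff C)\big).
\end{equation}
The \emph{overhang} of $C$ over $D$ is $\out(C,D)=(C\cap\aff D)\sm D$.
\end{definition}

When $\ri C\cap\ri D\neq\varnothing$, these notions depend only on the
sections of $C$ and $D$ by
\[
L=\aff C\cap\aff D=\aff(C\cap D),
\]
and the sections have a common interior point relative to $L$. If $L$ is
a point, the pair is transversal and both overhangs are empty. Otherwise
the next lemma applies in $L$. In particular, the overhangs of a
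transversal pair have well-defined Euler characteristics.

\begin{lemma}[characterization of transversality]\label{l:trans}
Let $C,D$ be closed and convex, with $0\in\inte(C\cap D)$. Then
\begin{equation}\label{e:radial}
C\sm D\simeq\{\gamma_C<\gamma_D\},
\end{equation}
and the following conditions are equivalent.
\begin{enumerate}
\item $C,D$ are transversal.
\item $C\cap D$ is bounded, and $N_C(x)\cap N_D(x)=\{0\}$ for all
$x\in C\cap D$.
\item $C^\circ,D^\circ$ are nontangent.
\end{enumerate}
When they hold, $C\sm D\simeq D^\circ\sm C^\circ$ and
$D\sm C\simeq C^\circ\sm D^\circ$.
\end{lemma}

\begin{proof}
Both sets in \eqref{e:radial} deformation retract along rays onto
$\{\gamma_C<\gamma_D\}\cap\{\gamma_C+\gamma_D=2\}$.

A point $x\in C\cap D$ lies outside $\inte\conv(C\cup D)$ exactly when
$\conv(C\cup D)$ has a nonzero normal at $x$. This gives
(i)$\Leftrightarrow$(ii).

Recall that $\gamma_C=\sigma_{C^\circ}$. Suppose that $u\neq0$ and
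$v\in\partial\gamma_C(u)\cap\partial\gamma_D(u)$, and put
$t=\scal vu=\gamma_C(u)=\gamma_D(u)$. If $t=0$, then
$\RR_+u\subseteq C\cap D$. If $t>0$, then $v$ is a nonzero common normal
at $u/t$. Conversely, a common recession direction $u\neq0$ gives
$0\in\partial\gamma_C(u)\cap\partial\gamma_D(u)$, and a nonzero common
normal $w$ at $x$ gives
$w/\scal wx\in\partial\gamma_C(x)\cap\partial\gamma_D(x)$. Thus
(ii)$\Leftrightarrow$(iii).

For the last assertion, combine \eqref{e:radial} with
Lemma~\ref{l:level} for $(C^\circ,D^\circ)$ and $F=\gamma_C-\gamma_D$.
\end{proof}

\section{Maximally Monotone Operators}\label{s:mon}

Two operators $A,B\colon X\rightrightarrows X$ have intersecting graphs
exactly when $0\in\ran(A-B)$. This property is unchanged when both
operators are inverted. We work with domains, but the three theorems of
this section hold equally with ranges in their place.

\begin{fact}\label{f:std}
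{\rm(See \cite{BC}, \cite[Section~23]{Rock} and \cite[Chapter~12]{RW}.)}
Let $A,B$ be maximally monotone on $X$.
\begin{enumerate}
\item The sets $\overline{\dom A}$ and $\overline{\ran A}$ are convex and
nearly equal to $\dom A$ and $\ran A$, respectively. If
$f\in\Gamma_0(X)$, then $\partial f$ is maximally monotone and
$\dom\partial f\approx\dom f$.
\item If $\ri\dom A\cap\ri\dom B\neq\varnothing$, then $A+B$ is maximally
monotone. If a linear subspace $L$ meets $\ri\dom A$, then $P_LA|_L$ is
maximally monotone on $L$. Both operations preserve subdifferentials.
\item The resolvent $J_A=(\Id+A)^{-1}$ is firmly nonexpansive on $X$, and
$\ran J_A=\dom A$. The proximal mappings $J_{\partial f}$, for
$f\in\Gamma_0(X)$, are exactly the firmly nonexpansive gradients.
\item A nonexpansive gradient of a convex function on $X$ is firmly
nonexpansive.
\end{enumerate}
\end{fact}

Part (ii) of the next lemma goes back to Hartman \cite{Hartman}.

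\begin{lemma}\label{l:barrier}
Let $U$ be a nonempty open convex subset of $X$.
\begin{enumerate}
\item There is a smooth $b_U\colon U\to\RR_+$ with compact sublevel sets
and $\nabla^2b_U\succeq\Id$. Extended by $+\infty$, it belongs to
$\Gamma_0(X)$, and $\dom\partial b_U=U$.
\item For every smooth $\varphi$ on $U$ there is a smooth convex $\psi$
on $U$ such that $\varphi+\psi$ is convex.
\item Let $L$ be a linear subspace meeting $U$, and let
$f_0\in\Gamma_0(L)$ satisfy $\overline{\dom f_0}=\overline U\cap L$. Then
$f_0=f|_L$ for some $f\in\Gamma_0(X)$ with
$\overline{\dom f}=\overline U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Exhaust $U$ by polytopes $Q_j\subseteq\inte Q_{j+1}$. Summing smooth
convex functions of the affine forms that define $Q_j$ gives a smooth
convex $b_j\geq0$ that vanishes exactly on $Q_j$. Scale it so that
$b_j\geq1$ outside $Q_{j+1}$, and set $b_U=\|\cdot\|^2+\sum_jb_j$.

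(ii): Take $\psi=\theta\circ b_U$, where $\theta$ is smooth, convex and
increasing, with $\theta'\circ b_U\geq\|\nabla^2\varphi\|$.

(iii): The function $f_0$ is finite and continuous on $U\cap L$. So there
is a convex increasing $\theta$ with $\theta\circ b_U\geq f_0$ on
$U\cap L$. By the Hahn--Banach theorem, each affine minorant $\ell$ of
$f_0$ has an affine extension $\tilde\ell$ to $X$ such that
$\tilde\ell\leq\theta\circ b_U$ on $U$. Set
$f=\iota_{\overline U}+\sup_\ell\tilde\ell$.
\end{proof}

Without transversality, coincidences can escape. The proof adapts the
device by which critical points are pushed off an open manifold; compare
\cite{Hirsch61}.

\begin{proposition}\label{p:escape}
Let $C,D$ be closed convex sets that have a common interior point and are
not transversal. Then there are $f,g\in\Gamma_0(X)$ with
$\dom f=\inte C$, $\dom g=\inte D$ and
$\gr\partial f\cap\gr\partial g=\varnothing$.
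\end{proposition}

\begin{proof}
Set $W=\inte C\cap\inte D$ and $\Omega=\inte\conv(C\cup D)$. By
hypothesis, $W$ is not relatively compact in $\Omega$. Write
$b=b_{\inte C}$ and $c=b_{\inte D}$. By Sard's theorem,
$F_0=b-c-\scal y\cdot$ is a Morse function on $W$ for some $y$.

Every compact subset of $\Omega$ contains only finitely many critical
points of $F_0$. Otherwise, critical points $z_l$ would converge to some
$z\in\Omega\sm W$. Then $z\in C\cap D$ lies on $\bd C$ or on $\bd D$, so
one of $\|\nabla b(z_l)\|$ and $\|\nabla c(z_l)\|$ tends to infinity.
Since $\nabla b(z_l)-\nabla c(z_l)=y$, both do, and the normalized
gradients have a common cluster point $u\in\Sph$. Monotonicity gives
$u\in N_C(z)\cap N_D(z)$, which contradicts $z\in\Omega$.

We now construct a function $\varphi$, smooth on all of $\Omega$, such
that $F_0+\varphi$ has no critical point in $W$. If $n=1$, at most one
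endpoint of $W$ lies in $\Omega$, and $F_0'\neq0$ near such an endpoint.
Choose a smooth $F$ on $W$ without critical points that equals $F_0$ near
that endpoint, if there is one. Extend $\varphi=F-F_0$ by $0$.

Let $n\geq2$. Take compact sets $\varnothing=K_0\subseteq K_1\subseteq
\cdots$ in $\Omega$ whose interiors cover $\Omega$. Let $E_j$ be the
union of those components of $W\sm K_j$ that are not relatively compact
in $\Omega$. Then $E_0=W$ and $E_{j+1}\subseteq E_j$. We claim that
\begin{equation}\label{e:ends}
W\sm E_j\ \text{ is relatively compact in }\Omega.
\end{equation}
If not, there are $z_l\in W\sm E_j$ such that either
$z_l\to z\in\bd\Omega$, or $\|z_l\|\to\infty$ and $z_l/\|z_l\|\to v$. In
the first case consider the segment $[z_l,z[$, and in the second the ray
$z_l+\RR_+v$. This connected set lies in $W$, is not relatively compact
in $\Omega$, and misses $K_j$ for large $l$. Hence $z_l\in E_j$, a
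contradiction.

Suppose that $F_j$ is smooth on $W$, and that its critical set $Z_j$ is
contained in $E_j$ and is locally finite in $\Omega$. By \eqref{e:ends},
$Z_j\sm E_{j+1}$ is finite. Let $z$ be one of its points, and let $U$ be
the component of $E_j$ containing $z$. By \eqref{e:ends} again, the open
set $U\cap E_{j+1}$ is nonempty; choose $z'\notin Z_j$ in it. Because
$n\geq2$, the open set $U\sm(Z_j\sm\{z\})$ is connected. So some
diffeomorphism of $W$ with compact support in this set maps $z'$ to $z$.
Composing $F_j$ with it replaces the critical point $z$ by $z'$ and keeps
the others. After finitely many such moves we obtain $F_{j+1}$. Its
critical set lies in $E_{j+1}$ and is locally finite in $\Omega$, and
$F_{j+1}-F_j$ has compact support in $W\sm K_j$.

Extend these differences by $0$. Their sum $\varphi$ is locally finite,
hence smooth, on $\Omega$. On $W\cap\inte K_j$ we have $F_0+\varphi=F_j$,
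which has no critical point there. So $\varphi$ is as required.

Finally, take $\psi$ from Lemma~\ref{l:barrier}(ii) on $\Omega$. Set
$f=b-\scal y\cdot+\varphi+\psi$ on $\inte C$ and $g=c+\psi$ on $\inte D$,
with the value $+\infty$ elsewhere. These convex functions tend to
$+\infty$ at each boundary point of their domains, so they belong to
$\Gamma_0(X)$. On $W$ we have
$\nabla f-\nabla g=\nabla(F_0+\varphi)\neq0$.
\end{proof}

For a transversal pair, we use the gauges to confine all coincidences to
a small ball, and then apply Theorem~\ref{t:zeros} to the polars.

\begin{proposition}\label{p:cancel}
Let $C,D$ be transversal, with $0\in\inte(C\cap D)$ and
$\chi(D\sm C)=1$. Then there are $f,g\in\Gamma_0(X)$ and a Lipschitz
$\Phi\colon X\to X$ such that $\dom f=C$, $\dom g=D$ and
\begin{equation}\label{e:disjoint}
\gr(\partial f+\Phi)\cap\gr\partial g=\varnothing.
\end{equation}
If $C\sm D$ and $D\sm C$ are contractible and $n\neq5$, then $\Phi$ can
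be chosen to be a gradient.
\end{proposition}

\begin{proof}
Put $K=C^\circ$, $M=D^\circ$, $p=\gamma_C=\sigma_K$ and
$q=\gamma_D=\sigma_M$. By Lemma~\ref{l:trans}, \eqref{e:degree} and
Theorem~\ref{t:zeros}, there is a Lipschitz $\Phi$ with compact support
such that $P_K-P_M+\Phi$ has no zero. Under the additional hypothesis we
may take $\Phi$ to be a gradient. Choose $r$ so that
$\supp\Phi\subseteq\inte\BB_r$ and the second assertion of
Lemma~\ref{l:field} holds for $T=P_K$, $S=P_M$ and $\|x\|\geq r$.

The Moreau envelopes $p_1,q_1$ of $p,q$ have gradients $P_K,P_M$, and
$p_1-p$ and $q_1-q$ are bounded. Put $\eta=1/(2\sup\|\xi\|)$ and
\[
f_1=\max\{p_1+a,\;p+\eta\|\cdot\|\},\qquad
g_1=\max\{q_1+a,\;q+\eta\|\cdot\|\},
\]
where $a$ is so large that only the first terms are active on $\BB_r$.
For $\|x\|\geq r$ we have
$\partial f_1(x)\subseteq\conv(\{P_Kx\}\cup\partial p(x))+\BB_\eta$, and
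likewise for $g_1$. Hence $\scal{\xi(x)}{v-w}>1$ for all
$v\in\partial f_1(x)$ and $w\in\partial g_1(x)$. It follows that
$\partial f_1+\Phi$ and $\partial g_1$ have disjoint graphs.

Outside some ball $\BB_R$ with $R>r$, only the second terms are active.
Choose $t>0$ with $\BB_R\subseteq\inte(tC\cap tD)$, and set
$f_2=f_1+\iota_{tC}$ and $g_2=g_1+\iota_{tD}$. A coincidence of
$\partial f_2+\Phi$ and $\partial g_2$ can only occur at some
$x\in\bd(tC\cap tD)$. There $\Phi(x)=0$, and the gradients of
$\eta\|\cdot\|$ cancel. Since $N_{tC}(x)=\RR_+\partial p(x)$ when
$p(x)=t$, and likewise for $D$, a coincidence gives
\[
\alpha v=\beta w,\qquad v\in\partial p(x),\quad w\in\partial q(x),\quad
\alpha,\beta\geq1,
\]
where $\alpha>1$ only if $p(x)=t$, and $\beta>1$ only if $q(x)=t$. The
inner product with $x$ yields $\alpha p(x)=\beta q(x)$. If
$\alpha>\beta$, then $p(x)=t\geq q(x)$, which contradicts this equality.
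The case $\beta>\alpha$ is symmetric. So $v=w$, contrary to the
nontangency of $K,M$. Therefore $t^{-1}f_2(t\,\cdot)$,
$t^{-1}g_2(t\,\cdot)$ and $\Phi(t\,\cdot)$ have the required properties.
\end{proof}

The two coincidence theorems can now be proved together.

\begin{theorem}[coincidence theorem]\label{t:main}
For nonempty closed convex subsets $C,D$ of $X$, the following statements
are equivalent.
\begin{enumerate}
\item $\gr A\cap\gr B\neq\varnothing$ for all maximally monotone $A,B$
with $\dom A\approx C$ and $\dom B\approx D$.
\item $C,D$ are transversal and $\chi(\out(D,C))\neq1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[critical points of differences of convex functions]
\label{t:sub}
For nonempty closed convex subsets $C,D$ of $X$, consider the following
statements.
\begin{enumerate}
\item $\gr\partial f\cap\gr\partial g\neq\varnothing$ for all
$f,g\in\Gamma_0(X)$ with $\dom f\approx C$ and $\dom g\approx D$.
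\item $C,D$ are transversal, and $\out(D,C)$ or $\out(C,D)$ is not
contractible.
\end{enumerate}
Then {\rm(ii)} implies {\rm(i)}, and {\rm(i)} implies transversality. If
$\dim(C\cap D)\neq5$, then {\rm(i)} and {\rm(ii)} are equivalent.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{t:main} and~\ref{t:sub}]
Lemma~\ref{l:barrier}(i), applied in the affine hulls, gives functions in
$\Gamma_0(X)$ with domains $\ri C$ and $\ri D$. So all four statements
fail if $\ri C\cap\ri D=\varnothing$. We may thus translate and assume
that $0\in\ri C\cap\ri D$. Put $Y_C=\aff C$, $Y_D=\aff D$,
$L=Y_C\cap Y_D$, $C_0=C\cap L$ and $D_0=D\cap L$. The overhangs are
$C_0\sm D_0$ and $D_0\sm C_0$, and $\dim L=\dim(C\cap D)$.

``(ii)$\Rightarrow$(i)'': Let $A,B$ be operators of the class in
question. By Fact~\ref{f:std}, $A_0=P_LA|_L$ and $B_0=P_LB|_L$ belong to
the same class on $L$, with domains nearly equal to $C_0$ and $D_0$. We
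first show that their graphs meet. This is trivial if $L=\{0\}$.

Otherwise, work in $L$ and choose $R$ with
$C_0\cap D_0\subseteq\inte\BB_R$. By Lemma~\ref{l:trans}(ii), the sets
$K=C_0\cap\BB_R$ and $M=D_0\cap\BB_R$ have no nonzero common normal at
any common point. Hence they are nontangent. We have
$\gamma_K=\max\{\gamma_{C_0},\|\cdot\|/R\}$, the analogous formula for
$M$, and $\max\{\gamma_{C_0},\gamma_{D_0}\}>\|\cdot\|/R$ off $0$. So
$\gamma_K-\gamma_M$ and $\gamma_{C_0}-\gamma_{D_0}$ have the same sign
everywhere. By \eqref{e:radial}, $M\sm K\simeq D_0\sm C_0$ and
$K\sm M\simeq C_0\sm D_0$.

The resolvents $T,S$ of $A_0+N_{\BB_R}$ and $B_0+N_{\BB_R}$ have closed
ranges $K,M$, and they are gradients if $A,B$ are subdifferentials. By
Theorem~\ref{t:zeros}(i) or (iii), there is $z$ with $Tz=Sz$. The point
$x=Tz$ lies in $K\cap M\subseteq\inte\BB_R$, so $z-x\in A_0x\cap B_0x$.

We have found $x\in L$, $v\in Ax$ and $w\in Bx$ with
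$v-w\in L^\perp=Y_C^\perp+Y_D^\perp$. By maximality,
$Ax+Y_C^\perp=Ax$ and $Bx+Y_D^\perp=Bx$. Hence
$Ax\cap Bx\neq\varnothing$.

``(i)$\Rightarrow$(ii)'': Suppose that (ii) fails, so that $L\neq\{0\}$.
If $C,D$ are not transversal, apply Proposition~\ref{p:escape} in $L$ and
put $\Phi=0$. If they are transversal, apply
Proposition~\ref{p:cancel} in $L$; for Theorem~\ref{t:sub}, this is the
only step that needs $\dim L\neq5$. We obtain $f_0,g_0\in\Gamma_0(L)$,
whose domains have closures $C_0,D_0$, and a Lipschitz
$\Phi\colon L\to L$ such that $\partial f_0+\Phi$ and $\partial g_0$ have
disjoint graphs. In the case of Theorem~\ref{t:sub}, $\Phi$ is a
gradient.

By Lemma~\ref{l:barrier}(iii), applied in $Y_C$ and in $Y_D$, the
functions $f_0,g_0$ extend to $f,g\in\Gamma_0(X)$ whose domains have
closures $C,D$. Let $\kappa$ be a Lipschitz constant of $\Phi$, and set
\[
A=\partial f+\Phi\circ P_L+\kappa\Id,\qquad B=\partial g+\kappa\Id.
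\]
These operators are maximally monotone and have the required domains.
They are subdifferentials when $\Phi$ is a gradient. If
$Ax\cap Bx\neq\varnothing$, then $x\in C\cap D\subseteq L$, and applying
$P_L$ gives a point of
$(\partial f_0(x)+\Phi(x))\cap\partial g_0(x)$. This is impossible, so
(i) fails.
\end{proof}

The restriction on the dimension in Theorem~\ref{t:sub} comes from the
failure of the smooth $h$-cobordism theorem for $4$-manifolds.

\begin{fact}[corks]\label{f:cork}
The standard smooth $4$-sphere is the union of two compact contractible
smooth $4$-manifolds $W_-,W_+$, meeting in their common boundary
$\Sigma$, such that the identity of $\Sigma$ does not extend to a
diffeomorphism $W_-\to W_+$.
\end{fact}

\begin{proof}
The first cork is due to Akbulut \cite{Akbulut}. For the form stated,
take an $h$-cobordism between nondiffeomorphic simply connected closed
$4$-manifolds \cite{Donaldson}. By the cork theorem \cite{CFHS,Matveyev},
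with Addendum~(B) of \cite{Kirby}, it is a product outside a
sub-cobordism that is diffeomorphic to the $5$-ball and has contractible
ends $W_\pm$. The boundary of this ball gives the decomposition. An
extension of the identity of $\Sigma$ would make the two closed manifolds
diffeomorphic.
\end{proof}

\begin{theorem}[dimension five]\label{t:five}
If $n=5$, there are transversal compact convex sets $C,D$ with nonempty
interior such that $C\sm D$ and $D\sm C$ are contractible and yet
Theorem~\ref{t:sub}{\rm(i)} holds.
\end{theorem}

\begin{proof}
Choose a regular function $k$ with $\Sph_\pm(k)=W_\pm$. For small
$\varepsilon>0$, the function $\|\cdot\|+\varepsilon k$ is convex and is
positive off $0$. It is thus the support function of a compact convex set
$C$ with $0\in\inte C$. Let $D=\BB_1$. Since
$h=\sigma_C-\sigma_D=\varepsilon k$ is regular, $C,D$ are nontangent,
hence transversal by Lemma~\ref{l:trans}(ii). By Lemma~\ref{l:level},
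$D\sm C\simeq W_-$ and $C\sm D\simeq W_+$.

Suppose that $f,g$ violate Theorem~\ref{t:sub}(i). Then
$J_{\partial f}-J_{\partial g}$ is a Lipschitz gradient $\nabla F$ with
no zero. By Lemma~\ref{l:field}, $\scal\xi{\nabla F}>2$ outside a ball,
so $\inf\|\nabla F\|>0$. A sufficiently fine mollification $F_0$ of $F$
is smooth and adapted, has no critical point, and satisfies
\eqref{e:rec}. By Lemma~\ref{l:glue}(ii), $\zeta_RF_0+(1-\zeta_R)h$ fills
$h$ for large $R$. Lemma~\ref{l:fill}(ii) now contradicts
Fact~\ref{f:cork}.
\end{proof}

\section{Firmly Nonexpansive Mappings}\label{s:firm}

We return to linear combinations. The positive case is the following
theorem.

\begin{fact}[Bauschke--Moffat--Wang]\label{f:BMW}
{\rm(See \cite{BMW}.)}
If each $T_i\colon X\to X$ is firmly nonexpansive and each $\lambda_i>0$,
then $\sum_i\lambda_iT_i$ is maximally monotone and \eqref{e:BMW} holds.
\end{fact}

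For nonempty closed convex sets $C,D$, define
\begin{align}
G(C,D)&=\menge{y\in X}{(C,D+y)\text{ satisfies
Theorem~\ref{t:main}(ii)}},\\
G_\partial(C,D)&=\menge{y\in X}{(C,D+y)\text{ satisfies
Theorem~\ref{t:sub}(ii)}}.
\end{align}
Clearly $G(C,D)\subseteq G_\partial(C,D)$. From now on,
$(\lambda_i)_{i\in I}$ are nonzero real numbers, and
$I_\pm=\{i\in I\mid\pm\lambda_i>0\}$. A family $(T_i)_{i\in I}$ of firmly
nonexpansive mappings on $X$ has \emph{type $(C,D)$} if
\begin{equation}
C=\overline{\sum_{i\in I_+}\lambda_i\ran T_i}
\qquad\text{and}\qquad
D=\overline{\sum_{i\in I_-}|\lambda_i|\ran T_i},
\end{equation}
where an empty sum is $\{0\}$.

\begin{theorem}[signed combinations]\label{t:signed}
Let $C,D$ be nonempty closed convex subsets of $X$.
\begin{enumerate}
\item Every family of type $(C,D)$ satisfies
$G(C,D)\subseteq\ran\sum_i\lambda_iT_i$. If the family consists of
proximal mappings, then $G_\partial(C,D)\subseteq\ran\sum_i\lambda_iT_i$.
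\item If $I_+$ and $I_-$ are nonempty, then
\begin{equation}
\bigcap_{(T_i)\text{ of type }(C,D)}\ran\sum_{i\in I}\lambda_iT_i
=G(C,D).
\end{equation}
If also $n\neq5$, the intersection over the families of proximal mappings
of type $(C,D)$ equals $G_\partial(C,D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): By Fact~\ref{f:BMW}, the operators $\sum_{I_+}\lambda_iT_i$ and
$y+\sum_{I_-}|\lambda_i|T_i$ are maximally monotone, with ranges nearly
equal to $C$ and $D+y$. They are subdifferentials if each $T_i$ is
proximal. Apply Theorem~\ref{t:main} or Theorem~\ref{t:sub} to their
inverses.

(ii): Let $y\notin G(C,D)$. Theorem~\ref{t:main} gives maximally monotone
$A,B$ with disjoint graphs, $\dom A\approx C$ and $\dom B\approx D+y$.
Put $\alpha=\sum_{I_+}\lambda_i$, $\beta=\sum_{I_-}|\lambda_i|$ and
$\kappa=\max\{1/\alpha,1/\beta\}$. The mappings $T=(A+\kappa\Id)^{-1}$
and $S=(B+\kappa\Id)^{-1}$ agree at no point, and $\kappa T$ and
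$\kappa S$ are firmly nonexpansive. Set $T_i=T/\alpha$ for $i\in I_+$ and
$T_i=(S-y)/\beta$ for $i\in I_-$. This family has type $(C,D)$, and
$\sum_i\lambda_iT_i=T-S+y$ omits $y$. If $y\notin G_\partial(C,D)$ and
$n\neq5$, Theorem~\ref{t:sub} lets us take $A,B$ to be subdifferentials.
Then each $T_i$ is a firmly nonexpansive gradient, hence proximal.
\end{proof}

Since $G(C,\{0\})=\ri C$, part (i) reduces to \eqref{e:BMW} when all
weights are positive. Here are three examples with weights $1$ and $-1$.

\begin{example}[cancellation]
Let $D$ be nonempty, compact and convex, and let $E$ be closed and convex
with nonempty interior. Then $G(D+E,D)=G_\partial(D+E,D)=\inte E$.
Indeed, if $y\in\inte E$, then $D+y\subseteq\inte(D+E)$, so the pair is
transversal and one overhang is empty. For the reverse inclusion, take a
proximal mapping $T$ with range $\inte E$. The subdifferentials $P_D+T$
and $P_D+y$ have closed ranges $D+E$ and $D+y$, and they agree nowhere
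unless $y\in\inte E$.
\end{example}

\begin{example}[a saddle]
Let $C=[-2,2]\times[-1,1]$ and $D=[-1,1]\times[-2,2]$. Neither set
contains a translate of the other. Nevertheless, for
$y\in\left]-1,1\right[^2$, the sets $C,D+y$ are transversal and
$(D+y)\sm C$ has two convex components. Hence $\ran(T_1-T_2)$ contains
this open square whenever $T_1,T_2$ are firmly nonexpansive with closed
ranges $C,D$. Equality holds for $T_1x=(2t(x_1),t(x_2))$ and
$T_2x=(t(x_1),2t(x_2))$, where $t(s)=\tanh(s/2)$.
\end{example}

\begin{example}[proximal mappings force more]
If $n\leq2$, then $G=G_\partial$. This follows from \eqref{e:degree},
because a set $\Sph_\pm(k)$ with $\chi=1$ is then a point or an arc. For
$n=3$, let $D=\BB_1$ and define $C$ by
$\sigma_C(u)=1+\varepsilon u_3(4u_3^2-1)$ on $\Sph$, with
$\varepsilon>0$ small. By Lemma~\ref{l:level}, $D\sm C$ is homotopy
equivalent to the disjoint union of a disc and an annulus. It has
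$\chi=1$ but is not contractible. So any two proximal mappings with
closed ranges $C,D$ agree somewhere, whereas two firmly nonexpansive
mappings with these closed ranges need not.
\end{example}

\begin{corollary}[fixed points of affine combinations]
Suppose that $\sum_i\lambda_i=1$ and $I_-\neq\varnothing$, and let $C,D$
be nonempty, closed and convex. Then $0\in G(C,D)$ if and only if
$\Fix\sum_i\lambda_iT_i\neq\varnothing$ for every family $(T_i)$ of
firmly nonexpansive mappings such that $(\Id-T_i)$ has type $(C,D)$.
\end{corollary}

\begin{proof}
The map $T\mapsto\Id-T$ permutes the firmly nonexpansive mappings, and
$\Id-\sum_i\lambda_iT_i=\sum_i\lambda_i(\Id-T_i)$. Apply
Theorem~\ref{t:signed}(ii).
\end{proof}

One might expect that knowing every individual range forces more than
knowing the type. For convex bodies, the next theorem shows that it can
force more only within the compact set
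\begin{equation}
H(C,D)=\bigcup_{u\in\Sph}
\big(\partial\sigma_C(u)-\partial\sigma_D(u)\big).
\end{equation}
This set has Lebesgue measure zero by a result of Fu, Pokorn\'y and Rataj
\cite[Section~3]{FPR}; the proof below does not use this. Observe that
$y\notin H(C,D)$ means that $C,D+y$ are nontangent.

\begin{theorem}[individually prescribed ranges]\label{t:indiv}
Let $(C_i)_{i\in I}$ be compact convex sets with nonempty interior, and
suppose that $I_+$ and $I_-$ are nonempty. Set
$C=\sum_{I_+}\lambda_iC_i$ and $D=\sum_{I_-}|\lambda_i|C_i$, and let
$y\notin H(C,D)$.
\begin{enumerate}
\item $y\in\ran\sum_i\lambda_iT_i$ for all firmly nonexpansive $T_i$ with
$\ran T_i\approx C_i$ if and only if $\chi\big((D+y)\sm C\big)\neq1$.
\item If $n\neq5$, then $y\in\ran\sum_i\lambda_iT_i$ for all proximal
$T_i$ with $\ran T_i\approx C_i$ if and only if $(D+y)\sm C$ or
$C\sm(D+y)$ is not contractible.
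\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from Fact~\ref{f:BMW} and
Theorem~\ref{t:zeros}(i) and (iii). Suppose that the topological
condition fails. If $y\notin\sum_i\lambda_i\inte C_i$, take proximal
mappings $T_i$ with $\ran T_i=\inte C_i$. Otherwise write
$y=\sum_i\lambda_ic_i$ with $c_i\in\inte C_i$, and put
\[
K_i=|\lambda_i|(C_i-c_i),\qquad s_i=\operatorname{sign}\lambda_i,\qquad
V=\sum_is_iP_{K_i}.
\]
The pair $\big(\sum_{I_+}K_i,\sum_{I_-}K_i\big)$ is a translate of
$(C,D+y)$. By Theorem~\ref{t:zeros} and Lemma~\ref{l:field}, there is a
Lipschitz $\Phi$, supported in some $\BB_r$, with
$\delta=\inf\|V+\Phi\|>0$. In case (ii) we may take $\Phi$ to be a
gradient. We shrink all the mappings near the origin to make room for
$\Phi$, and then let them grow back almost in step.

Pick $j\in I_+$ and $l\in I_-$. Let $\omega=\sqrt{1+\|\cdot\|^2}$, and
choose $\kappa>0$ so that $\kappa\nabla\omega+\Phi$ is strongly monotone
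on $\BB_{r+1}$. Set $\kappa_j=\kappa_l=\kappa$, and $\kappa_i=0$ for the
other indices. Since $0\in\inte K_i$, there is
$\varepsilon\in\left]0,1\right[$ such that
\begin{equation}\label{e:room}
(\forall i\in I)\quad
\varepsilon\big(K_i+\BB_{\kappa+\sup\|\Phi\|}\big)\subseteq\tfrac12K_i.
\end{equation}
Let $g_i$ be the Moreau envelope of $\sigma_{K_i}$, so that
$\nabla g_i=P_{K_i}$ and $g_i-\sigma_{K_i}$ is bounded. Put
$e_i=\varepsilon(g_i+\kappa_i\omega)$ and $d_i=g_i-e_i$. By
\eqref{e:room}, there are $c>1$ and $R_0>r+1$ such that
$c^{-1}\|x\|\leq d_i(x)\leq c\|x\|$ for $\|x\|\geq R_0$ and all $i$.
Choose $R\geq R_0$ with $d_i\leq R$ on $\BB_{R_0}$ for all $i$. For
$\eta>0$, define
\[
\psi(t)=\min\big\{1,\;\eta\log\max\{1,t/R\}\big\}.
\]
Then $\psi(d_i(x))=\psi(\|x\|)=0$ on $\BB_{R_0}$, and
\begin{equation}\label{e:step}
(\forall x\in X)\quad|\psi(d_i(x))-\psi(\|x\|)|\leq\eta\log c.
\end{equation}

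Let $\Theta$ be a primitive of $\psi$. It is convex, with slopes in
$[0,1]$. Hence
\[
f_i=e_i+\Theta\circ d_i
=\sup_{s\in[0,1]}\big((1-s)e_i+sg_i-\Theta^*(s)\big)
\]
is convex. Its gradient $(1-\psi(d_i))\nabla e_i+\psi(d_i)P_{K_i}$ is
Lipschitz. Set $S_j=\nabla f_j+\varepsilon\Phi$, and $S_i=\nabla f_i$ for
$i\neq j$. Because $\sum_is_i\kappa_i=0$, we have
$\sum_is_iS_i=\varepsilon(V+\Phi)$ on $\BB_{R_0}$. Outside this ball,
$\Phi=0$, and \eqref{e:step} gives
\[
\Big\|\sum_is_iS_ix-\big(\varepsilon+(1-\varepsilon)\psi(\|x\|)\big)Vx
\Big\|\leq\eta\log c\sum_i\sup\|\nabla d_i\|.
\]
Fix $\eta$ so small that the right side is less than $\varepsilon\delta$.
Then $\sum_is_iS_i$ has no zero.

For small $\beta>0$, each $\beta S_i$ is firmly nonexpansive. For
$i\neq j$ this is Fact~\ref{f:std}(iv). The mapping $S_j$ is Lipschitz
and strongly monotone on $\BB_{r+1}$, and it equals $\nabla f_j$ outside
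$\BB_r$. So, for small $\beta$, the mapping $2\beta S_j-\Id$ is locally
nonexpansive, hence nonexpansive.

By \eqref{e:room}, $\ran S_i\subseteq K_i$. Since $S_i=P_{K_i}$ outside a
ball, $\bd K_i\subseteq\ran S_i$. Fact~\ref{f:std}(i) therefore gives
$\ran S_i\approx K_i$. For small $\tau>0$, the mappings
$T_i=c_i+|\lambda_i|^{-1}S_i(\tau\,\cdot)$ are firmly nonexpansive, and
they are proximal in case (ii). They satisfy $\ran T_i\approx C_i$, and
$\sum_i\lambda_iT_i=y+\sum_is_iS_i(\tau\,\cdot)$ omits $y$.
\end{proof}

\begin{remark}
Theorem~\ref{t:indiv} says nothing about $y\in H(C,D)$, or about sets
$C_i$ that are unbounded or have empty interior. In those cases
Theorem~\ref{t:signed}(i) still applies, but we do not determine whether
the individual ranges force further vectors.
\end{remark}

Our last result shows that the criterion for proximal mappings cannot be
replaced by a computable one.

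\begin{fact}[Novikov]\label{f:Novikov}
{\rm(See \cite[\S10]{VKF} and \cite[Appendix]{Tancer}.)}
No algorithm decides whether a finite simplicial complex of dimension at
most $5$ is contractible.
\end{fact}

\begin{theorem}[undecidability]
Given polytopes $C,D\subseteq\RR^n$ with rational vertices, ask whether
any two mappings with ranges nearly equal to $C$ and $D$ agree at some
point. For firmly nonexpansive mappings this question is decidable. For
proximal mappings it is undecidable for each fixed $n\geq12$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:signed}, the questions are whether $0\in G(C,D)$ and
whether $0\in G_\partial(C,D)$. Transversality of rational polytopes is
decidable, and the Euler characteristic of an overhang can be computed
from a triangulation. This proves the first assertion.

Let $n\geq12$, and let $\Delta$ be a nonempty finite complex of dimension
at most $5$. Any six or fewer vertices of a cyclic $n$-polytope span a
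face, so $\Delta$ is a subcomplex of the boundary of a rational cyclic
polytope. By successive stellar subdivisions \cite{ES}, we can compute a
rational simplicial polytope $C$, with $0\in\inte C$, whose boundary
complex is the barycentric subdivision of that boundary. The subdivision
$\Delta'$ of $\Delta$ is a full subcomplex of it. Obtain $D$ by
multiplying the vertices of $\Delta'$ by $1+\varepsilon$ and all other
vertices by $1-\varepsilon$. Here the rational number
$\varepsilon\in\left]0,1\right[$ is halved until $C$ and $D$ have the
same face fan.

On each cone of this fan both gauges are linear. The function
$\gamma_D-\gamma_C$ is negative at the vertices of $\Delta'$ and positive
at the other vertices. A common subgradient of the gauges at some
$u\neq0$ would make them agree on the smallest cone containing $u$. So
$C,D$ are transversal by Lemma~\ref{l:trans}.

Let $\Delta''$ be the full subcomplex on the vertices outside $\Delta'$.
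Rescaling barycentric coordinates deformation retracts
$\bd C\cap\{\gamma_D<\gamma_C\}$ onto $|\Delta'|$. It likewise retracts
both $\bd C\cap\{\gamma_C<\gamma_D\}$ and $(\bd C)\sm|\Delta'|$ onto
$|\Delta''|$. By \eqref{e:radial},
\[
D\sm C\simeq|\Delta|\qquad\text{and}\qquad
C\sm D\simeq(\bd C)\sm|\Delta'|.
\]
The last set is simply connected by general position, since $|\Delta'|$
has codimension at least $3$ in the sphere $\bd C$. If $\Delta$ is
contractible, that set is also acyclic by Alexander duality, and hence
contractible. Therefore $0\in G_\partial(C,D)$ if and only if $\Delta$ is
not contractible. Apply Fact~\ref{f:Novikov}.
\end{proof}

\end{document}
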